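\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Hardness of Exactly Averaging Gromov Matrices and Its Applications in Network Inference and Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-based inference on a general network replaces the set of all spanning trees by one tree, or by convex combinations of the Gromov matrices of a few trees. The size of this set does not by itself show that a replacement is needed, since the matrix-tree theorem sums over it in polynomial time. We prove that the exact average of the Gromov matrices of all spanning trees of an undirected graph is \#P-hard to compute. So is the probability that one node lies between two others in a uniform spanning tree. Both facts follow from our main result: counting connected spanning subgraphs with exactly one cycle is \#P-complete. This answers an old question in network reliability. The three problems remain hard on subgraphs of the two-layer grid with maximum degree three, and take polynomial time on graphs of bounded orientable genus. We also obtain two dichotomies for a fixed number of marked nodes. The mean of a statistic that is polynomial in the branch lengths for each tree shape is \#P-hard unless the statistic is constant. A linear combination of counts of spanning forests with prescribed connections is \#P-hard unless it is a combination of Laplacian minors.
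\end{abstract}

\begin{IEEEkeywords}
Gromov matrix, uniform spanning tree, counting complexity, network reliability
\end{IEEEkeywords}

\section{Introduction}

Estimators for diffusion processes are often derived on trees, where any two nodes are joined by a single path. On a graph with cycles, the tree followed by the diffusion is unknown, and there are three ways to proceed:
\begin{enumerate}[(i)]
\item Select one spanning tree and apply the estimator to it.
\item Select a few spanning trees, encode them by their Gromov matrices, and work with convex combinations of these matrices. This is the Gromov method of Ji, Tang and Tay \cite{JTT}.
\item\label{it:all} Average exactly over all spanning trees.
\end{enumerate}
In \cite{JTT}, the use of all spanning trees is ruled out because there can be as many as $n^{n-2}$ of them. The following example shows that the matter is less simple.

\begin{Example}\label{eg:intro}
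Let $T$ be a uniformly random spanning tree of a graph, rooted at a source $s$. The $(u,v)$-th entry of its Gromov matrix $M_T$ is the number of edges shared by the paths from $s$ to $u$ and from $s$ to $v$. If $u$ and $v$ range over all nodes other than $s$, then $M_T^{-1}$ is the Laplacian of $T$ with the row and column of $s$ deleted. An edge belongs to $T$ with probability equal to its effective resistance, so $\mathbb{E}[M_T^{-1}]$ can be found exactly in polynomial time. The same holds for the joint law of any fixed number of edges \cite{BP}, and for the mean and variance of a degree \cite{SSH}.

One may therefore hope for a formula for $\mathbb{E}[M_T]$, the convex combination in which every spanning tree takes part equally. One may also hope for a formula for the probability that information from $s$ passes through $u$ on its way to $v$. This is the acquisition order problem of \cite[Section~V-A]{JTT}, for the uniform distribution.
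\end{Example}

In this paper, we show that both quantities are \#P-hard. The obstruction is the first counting problem beyond Kirchhoff's. In a graph on $n$ vertices, the connected spanning subgraphs with $n-1$ edges are counted by a determinant. We prove that counting those with $n$ edges is \#P-complete (Theorem~\ref{thm:main}). We then classify the piecewise polynomial statistics of a Gromov matrix of fixed size (Theorem~\ref{thm:stat}) and the counts of spanning forests with a fixed number of marked nodes (Theorem~\ref{thm:forest}). The latter result says that, unless every \#P problem can be solved in polynomial time, the all-minors matrix-tree theorem already gives every tractable count of this kind.

The numbers of connected spanning subgraphs of each size are the coefficients of the all-terminal reliability polynomial, which is \#P-hard as a whole \cite{PB}. Liu and Chow counted spanning forests with a fixed number of components in polynomial time \cite{LC81,Myr}. By duality, they counted connected spanning subgraphs with a fixed number of independent cycles in planar graphs \cite{LC83}. Whether this can be done in general graphs, even for one cycle, is a long-standing question in the reliability literature (see \cite{Col,BCCGM}), and we know of no earlier answer. The closest hardness results concern evaluations and coefficients of the Tutte polynomial \cite{JVW,Ann}, and spanning subgraphs in which \emph{every} component has one cycle \cite{GN}. They do not cover subgraphs that differ from a spanning tree by a bounded number of edges. On the positive side, Kenyon and Wilson \cite{KW11,KW15} computed connection probabilities of spanning trees and forests for graphs drawn on surfaces. Our algorithmic statements are based on their methods and those of \cite{Ken}. The hardness statements are the main contribution.

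All results concern exact computation. For the two quantities in Example~\ref{eg:intro}, an inverse polynomial additive error can be achieved by sampling \cite{Wil}. We do not treat the random shortest path trees used in the simulations of \cite{JTT}.

Section~\ref{sec:mean} relates the mean Gromov matrix to subgraphs with one cycle, and Section~\ref{sec:hard} proves the main theorem. Section~\ref{sec:dich} contains the two dichotomies and the result for bounded genus. Applications are given in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes. Three technical proofs are placed in the appendices.

\emph{Notations:} Graphs are finite, undirected and, unless stated otherwise, simple. We write $\tau(G)$ for the number of spanning trees of $G$. In a tree $T$, the path between $u$ and $v$ is $[u,v]$, and $d_T(u,v)$ is its number of edges. The cycle rank of a graph is its number of edges, minus its number of vertices, plus its number of components. We put $(t)_j=t(t-1)\cdots(t-j+1)$. Hardness and completeness refer to polynomial-time Turing reductions.

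\section{The Mean Gromov Matrix and Spanning Unicycles}\label{sec:mean}

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges.

\begin{Definition}
Let $s,v_1,\ldots,v_k$ be distinct nodes. Following \cite{JTT}, the \emph{Gromov matrix} of a spanning tree $T$ is given by
\begin{align*}
M_T(i,j)=\tfrac12\bigl(d_T(s,v_i)+d_T(s,v_j)-d_T(v_i,v_j)\bigr).
\end{align*}
The \emph{mean Gromov matrix} is $\overline{M}=\tau(G)^{-1}\sum_T M_T$, where $T$ runs over all spanning trees of $G$.
\end{Definition}

Since $\tau(G)$ is a determinant, sums and averages over spanning trees have the same complexity. We work with four counts.

\begin{Definition}\label{def:counts}
A \emph{spanning unicycle} is a connected spanning subgraph of cycle rank one.
\begin{enumerate}[(a)]
\item $U(G)$ is the number of spanning unicycles.
\item $N(s,u,v)$ is the number of spanning trees in which $u\in[s,v]$.
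\item $D(G;s,v)=\sum_T d_T(s,v)$. We set it to $0$ for a disconnected graph.
\item $Z(ab|cd)$ is the number of spanning forests with two trees, one containing $a,b$ and the other containing $c,d$.
\end{enumerate}
\end{Definition}

Thus $D(G;s,v_i)/\tau(G)=\overline{M}(i,i)$, and $N(s,u,v)/\tau(G)$ is the order probability of Example~\ref{eg:intro}. The four counts are linked by elementary identities. The first is a form of the known relation between unicycles and loop-erased walks \cite{LP,KaW}.

\begin{Proposition}\label{prop:id}
For every node $s$,
\begin{align}\label{eq:back}
2U(G)+(n-1)\tau(G)=\sum_{uv\in E}\bigl(N(s,u,v)+N(s,v,u)\bigr).
\end{align}
Now fix $v\neq s$. For an edge $e=ab$, let $N_e$ be the number of spanning trees in which $[s,v]$ contains $e$, and let $G_e$ be obtained by subdividing $e$ once. Then, for $u\notin\{s,v\}$,
\begin{align}
2N(s,u,v)&=\sum_{e\ni u}N_e,\qquad D(G;s,v)=\sum_{e\in E}N_e,\label{eq:edge}\\
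N_e&=D(G_e;s,v)-D(G;s,v)-D(G-e;s,v),\label{eq:dist}\\
N_e&=Z(sa|bv)+Z(sb|av).\label{eq:two}
\end{align}
\end{Proposition}
\begin{IEEEproof}
Root every tree at $s$. The right side of \eqref{eq:back} counts pairs $(T,e)$ in which one end of $e$ is an ancestor of the other. There are $(n-1)\tau(G)$ such pairs with $e\in T$. If $e\notin T$, then $S=T+e$ is a spanning unicycle. Let $z$ be the vertex of its cycle that is nearest to $s$ in $S$. The ends of a cycle edge $e$ are ancestor and descendant in $S-e$ exactly when $e$ is incident with $z$. Hence each $S$ arises twice.

A path has two edges at each interior vertex, and its length is its number of edges. This gives \eqref{eq:edge}. A spanning tree of $G$ containing $e$ corresponds to one spanning tree of $G_e$, in which $[s,v]$ is longer by one if it used $e$. A spanning tree avoiding $e$ corresponds to two spanning trees of $G_e$, with $[s,v]$ unchanged. This gives \eqref{eq:dist}. Deleting $e$ from a tree counted by $N_e$ is a bijection onto the forests counted in \eqref{eq:two}.
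\end{IEEEproof}

When $G$ has edge weights $w$, we write $U(G;w)=\sum_S\prod_{e\in S}w_e$, summed over spanning unicycles. Reciprocals of positive integers can be simulated without weights.

\begin{Lemma}\label{lem:sub}
Let $G'$ be obtained by replacing each edge $e$ of $G$ with a path of $\ell_e\geq1$ edges. Then
\begin{align*}
U(G')=\sum_S\prod_{e\notin S}\ell_e=U(G;1/\ell)\prod_{e\in E}\ell_e,
\end{align*}
where $S$ runs over the spanning unicycles of $G$.
\end{Lemma}
\begin{IEEEproof}
A connected spanning subgraph of $G'$ omits at most one edge from each path. The intact paths form a connected spanning subgraph $S$ of $G$ with the same cycle rank. For each $e\notin S$, the omitted edge can be chosen in $\ell_e$ ways.
\end{IEEEproof}

The same correspondence applies to spanning trees. It also applies to spanning forests in which every tree contains a vertex of $G$.

\section{Recovering Perfect Matchings from Unicycles}\label{sec:hard}

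In this section, we prove the main result. The \emph{two-layer grid} is $\mathbb{Z}^2\times\{0,1\}$ with its nearest-neighbor edges.

\begin{Theorem}\label{thm:main}
Each of the counts $U$, $N$, $D$ and $Z$ is \#P-complete, even on connected subgraphs of the two-layer grid with maximum degree at most three. In particular, computing the mean Gromov matrix exactly is \#P-hard on these graphs.
\end{Theorem}

The idea is as follows. Join every vertex of a graph $H$ to $t$ new vertices, and fix the forest that a subgraph induces on $H$. In a count of spanning trees, a component with $p$ vertices receives a factor $p$, for the choice of the vertex at which it is attached. A cycle must both enter and leave a component, which gives a factor $p^2$. A single cycle can visit many components, and varying $t$ reveals how many it visits. We can therefore give \emph{every} component the factor $p^2-p$, which forbids isolated vertices. Joins and interpolation are standard tools in counting complexity \cite{Lin,Ann}. What is needed here is the following exact formula.

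\begin{Lemma}\label{lem:K}
Let $p_1,\ldots,p_c$ be positive integers with sum $n$, product $P$, and elementary symmetric polynomials $e_j$. Let $K$ be the bipartite multigraph with left vertices $1,\ldots,c$ and $t\geq1$ right vertices, in which $i$ is joined to each right vertex by $p_i$ parallel edges. Two parallel edges count as a cycle. Then $\tau(K)=n^{t-1}t^{c-1}P$ and
\begin{align}\label{eq:K}
U(K)=\frac{n^tt^cP}{2}\left(1-\frac{c+t-1}{tn}-\sum_{j=2}^{c}(j-2)!\,\frac{(t)_j}{(tn)^j}\,e_j\right).
\end{align}
\end{Lemma}
\begin{IEEEproof}
Delete from the Laplacian of $K$ the rows and columns of a set $J$ of left vertices and of $j$ right vertices. With $\mathbf{p}=(p_i)_{i\notin J}$, the remaining matrix is
\begin{align*}
\begin{bmatrix} t\operatorname{diag}(\mathbf{p}) & -\mathbf{p}\mathbf{1}^{\top}\\ -\mathbf{1}\mathbf{p}^{\top} & nI_{t-j}\end{bmatrix}.
\end{align*}
The Schur complement of the lower right block is $t\operatorname{diag}(\mathbf{p})-\frac{t-j}{n}\mathbf{p}\mathbf{p}^{\top}$. Hence the determinant is
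\begin{align}\label{eq:minor}
n^{t-j}\,t^{c-|J|}\Bigl(\prod_{i\notin J}p_i\Bigr)\Bigl(1-\frac{t-j}{tn}\sum_{i\notin J}p_i\Bigr).
\end{align}
Taking $J=\emptyset$ and $j=1$ gives $\tau(K)$.

A cycle of $K$ uses a set $J$ of left vertices and $j=|J|$ right vertices. By the matrix-tree theorem, \eqref{eq:minor} is the number of spanning unicycles with this cycle. For $j\geq2$, the number of cycles with a given $J$ is
\begin{align}\label{eq:cyc}
\tfrac12\,(t)_j\,(j-1)!\prod_{i\in J}p_i^2 .
\end{align}
For $J=\{i\}$, the number is $tp_i(p_i-1)/2$, so \eqref{eq:cyc} is too large by half the number of edges at $i$. In this case \eqref{eq:minor} is also the number of spanning trees containing a given edge at $i$. Using \eqref{eq:cyc} for all $j\geq1$ therefore overcounts $U(K)$ by $(c+t-1)\tau(K)/2$.

Put $a_j=(t)_j/(tn)^j$ and $e_{c+1}=0$. We have $a_j(t-j)/(tn)=a_{j+1}$ and
\begin{align*}
\sum_{|J|=j}\Bigl(\prod_{i\in J}p_i\Bigr)\sum_{i\notin J}p_i=(j+1)e_{j+1}.
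\end{align*}
Multiplying \eqref{eq:minor} by \eqref{eq:cyc} and summing over $J\neq\emptyset$ gives
\begin{align*}
U(K)+\frac{c+t-1}{2}\,\tau(K)=\frac{n^tt^cP}{2}\sum_{j=1}^{c}(j-1)!\,\bigl(a_je_j-(j+1)a_{j+1}e_{j+1}\bigr),
\end{align*}
where the terms with $j>t$ vanish, as they should. Now $a_1e_1=1$. For $j\geq2$, the coefficient of $a_je_j$ in the sum is $(j-1)!-j(j-2)!=-(j-2)!$. This proves \eqref{eq:K}.
\end{IEEEproof}

\begin{Example}
For $K_{3,3}$, formula \eqref{eq:K} gives $\frac{729}{2}\bigl(1-\frac59-\frac29-\frac{6}{729}\bigr)=78$. Indeed, of the $\binom96=84$ sets of six edges, only the six that isolate a vertex are disconnected.
\end{Example}

Let $H_0$ be a graph on $2h$ vertices with edge weights $x$. Its \emph{hafnian} $\haf(H_0;x)$ is the sum, over its perfect matchings, of the products of their weights. Put $n=2h+3$ and $c=h+3$, and let $H$ be $H_0$ together with three isolated vertices. Let $G_t$ be obtained from $H$ by adding $t$ pairwise non-adjacent vertices, each joined to all vertices of $H$. We write $U_{t,\lambda}$ for the weighted count of spanning unicycles of $G_t$, where an edge $e$ of $H$ has weight $\lambda x_e$ and the new edges have weight $1$.

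\begin{Proposition}\label{prop:haf}
Let $\Lambda$ be a set of $n+1$ rational numbers. Then $\haf(H_0;x)$ is a linear combination of the numbers $U_{t,\lambda}$ with $1\leq t\leq c$ and $\lambda\in\Lambda$. The coefficients are rational, depend only on $h$ and $\Lambda$, and are computable in time polynomial in $h$ and the bit length of $\Lambda$.
\end{Proposition}
\begin{IEEEproof}
A spanning unicycle $S$ of $G_t$ induces a spanning subgraph $F$ of $H$ of cycle rank $0$ or $1$. Thus $U_{t,\lambda}$ is a polynomial in $\lambda$ of degree at most $n$. By interpolation we obtain the coefficient $A_t$ of $\lambda^h$, to which only the $F$ with $h$ edges contribute.

Fix such an $F$. Let $x^F$ be the product of its weights, let $p_i$ be the sizes of its components, and let $P(F)$ and $e_j(F)$ be as in Lemma~\ref{lem:K}. Deleting the other edges of $H$ and contracting $F$ turns $G_t$ into the multigraph $K$ of that lemma. There are two cases.
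\begin{enumerate}[(a)]
\item $F$ is a forest. Then it has $c$ components, and $S\setminus F$ is an arbitrary spanning unicycle of $K$.
\item $F$ has cycle rank one. Then it has $c+1$ components, and $S\setminus F$ is an arbitrary spanning tree of $K$. There are $n^{t-1}t^cP(F)$ of these.
\end{enumerate}
Define $Q_j=\sum_Fx^FP(F)e_j(F)$, summed over the forests in case (a). By Lemma~\ref{lem:K},
\begin{align}\label{eq:At}
\frac{2A_t}{n^tt^c}=\alpha+\frac{\beta}{t}-\sum_{j=3}^{c}\frac{(j-2)!}{n^j}\,Q_j\prod_{i=1}^{j-1}\Bigl(1-\frac it\Bigr).
\end{align}
Here $\alpha$ and $\beta$ do not depend on $t$. They collect case (b), the first two terms in the bracket of \eqref{eq:K}, and the term $j=2$.

The right side of \eqref{eq:At} is a polynomial in $y=1/t$ of degree at most $c-1$, so it is determined by its values at $t=1,\ldots,c$. The polynomials $1$, $y$ and $\prod_{i=1}^{j-1}(1-iy)$, $3\leq j\leq c$, have degrees $0,1,\ldots,c-1$ and form a basis. Expanding in this basis gives $Q_3,\ldots,Q_c$.

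We have therefore found, modulo $z^{c-2}=z^{h+1}$, the polynomial
\begin{align*}
q(z)=\sum_{j=0}^{c}Q_jz^{c-j}=\sum_Fx^F\prod_{i=1}^{c}p_i(p_i+z).
\end{align*}
The three added vertices are isolated in every $F$. Hence $q(z)=(1+z)^3q_0(z)$, where $q_0$ is the same sum over the spanning forests of $H_0$ with $h$ components. Since $\deg q_0\leq h$ and $1+z$ is invertible modulo $z^{h+1}$, we obtain all of $q_0$. Finally,
\begin{align*}
q_0(-1)=\sum_Fx^F\prod_{i=1}^{h}p_i(p_i-1)=2^h\haf(H_0;x),
\end{align*}
because a forest with $2h$ vertices, $h$ components and no isolated vertex is a perfect matching. Each of the steps above applies a rational matrix that is independent of $H_0$ and $x$ and is computable in polynomial time.
\end{IEEEproof}

One more lemma is needed for the restriction to grids.

\begin{Lemma}\label{lem:grid}
Given a graph with $n$ vertices and maximum degree at most three, one can find in polynomial time an integer $L=O(n)$ and a subgraph of the two-layer grid that is obtained from the graph by replacing every edge with a path of $L$ edges.
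\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:grid}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
All four counts are in \#P. In particular, $D$ counts pairs consisting of a spanning tree and an edge of $[s,v]$. Counting perfect matchings is \#P-complete \cite{Val}. Apply Proposition~\ref{prop:haf} with $x_e=1$ and $\Lambda=\{1,\frac12,\ldots,\frac1{n+1}\}$. By Lemma~\ref{lem:sub}, each $U_{t,\lambda}$ is obtained from the unweighted count for a subdivision of $G_t$. Hence $U$ is \#P-hard on connected graphs.

Next, let $G$ be any connected graph with at least one edge. Replace each vertex $v$ by a path on $\deg(v)$ vertices, each of which takes one of the edges at $v$. Then replace each edge of these new paths by a path of $\ell$ edges. The resulting graph has maximum degree at most three. By Lemma~\ref{lem:sub}, its number of spanning unicycles is a polynomial in $\ell$ of degree at most $2|E(G)|$. The constant term counts the unicycles that contain all the new paths, and contracting these paths shows that it equals $U(G)$. By interpolation, $U$ is \#P-hard on connected graphs of maximum degree at most three.

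On the same class, $N$ is hard by \eqref{eq:back}. We may assume that $s,u,v$ are distinct, since otherwise $N$ is $0$ or $\tau(G)$. Then $D$ is hard by \eqref{eq:edge} and \eqref{eq:dist}, and $Z$ is hard by \eqref{eq:edge} and \eqref{eq:two}.

Finally, apply Lemma~\ref{lem:grid} to a graph with $n$ vertices and $m$ edges. This multiplies $U$ by $L^{m-n}$, $N$ by $L^{m-n+1}$, and $D$ and $Z$ by $L^{m-n+2}$.
\end{IEEEproof}

The reduction in Proposition~\ref{prop:haf} is linear and uses only $O(h)$ vertices. This has two further consequences.

\begin{Corollary}\label{cor:fine}
The following statements hold for weighted unicycle counts.
\begin{enumerate}[(a)]
\item Suppose that the polynomial $U(K_n;w)$ is the determinant of a matrix of size polynomial in $n$ whose entries are affine functions of $w$. Then the permanent also has such a representation.
\item For $n$-vertex graphs with weights in $\{1,\ldots,n\}$, $U(G;w)$ can be computed in time $2^nn^{O(1)}$. Under the counting exponential time hypothesis, it cannot be computed in time $2^{o(n)}$.
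\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
Polynomial-size determinantal representations are preserved by specialization and by linear combinations of polynomially many terms \cite{MP}. The permanent is the hafnian of a complete bipartite graph, so (a) follows from Proposition~\ref{prop:haf}.

For the upper bound in (b), find the total weight of the cycles on each vertex set by dynamic programming, multiply it by the complementary principal minor of the Laplacian, and sum. For the lower bound, take $\Lambda=\{1,\ldots,2h+4\}$. Each $G_t$ has between $2h+4$ and $3h+6$ vertices. Under the stated hypothesis, perfect matchings cannot be counted in time $2^{o(h)}$ \cite{Cur}.
\end{IEEEproof}

\section{Tractable and Intractable Averages}\label{sec:dich}

In this section, we show that the counts of Definition~\ref{def:counts} are not special. We then identify a class of graphs on which they can be computed.

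\subsection{Statistics of a Gromov Matrix}

Fix $k\geq1$, and call the distinct nodes $s,v_1,\ldots,v_k$ \emph{marked}. Take the smallest subtree of $T$ containing them and suppress its unmarked vertices of degree two. The resulting partially labeled tree is the \emph{shape} of $T$. Its edges are called \emph{branches}, and each has a positive integer length. There are finitely many shapes, and the shape and branch lengths together carry the same information as $M_T$ \cite[Section~II]{JTT}.

\begin{Definition}
A statistic $\phi(M_T)$ is \emph{piecewise polynomial} if, for each shape $\sigma$, it is given by a polynomial $\phi_\sigma$ in the branch lengths with rational coefficients.
\end{Definition}

Examples are the entries of $M_T$, all polynomials in the entries, and the indicator of any event about the shape. The last class includes the event $v_1\in[s,v_2]$, and the event that a triple has a given type in the sense of \cite[Section~IV-A]{JTT}.

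\begin{Theorem}\label{thm:stat}
Fix $k$ and a piecewise polynomial statistic $\phi$. Unless $\phi$ is constant, computing $\sum_T\phi(M_T)$ from a connected graph and its marked nodes is \#P-hard.
\end{Theorem}
\begin{IEEEproof}
Let $G$ be a connected graph. In both cases below we attach trees to $G$, so the spanning trees of the new graph correspond to those of $G$.

Suppose first that some $\phi_\sigma$ is not constant. Then there are a branch $yz$ and positive integer lengths of the other branches for which $\phi_\sigma$ is a polynomial $g$ of degree $r\geq1$ in the length of $yz$. Build a tree of shape $\sigma$ with these lengths and remove the branch $yz$. Given nodes $a,b$ of $G$, join $y$ to $a$ by a path of $\ell\geq1$ edges, and join $z$ to $b$ by one edge. Every spanning tree of the new graph has shape $\sigma$, and the sum of $\phi$ is $\sum_Tg(d_T(a,b)+\ell+1)$. Its $(r-1)$-th finite difference in $\ell$ is $\alpha D(G;a,b)+\beta\tau(G)$, with known constants $\alpha\neq0$ and $\beta$. Theorem~\ref{thm:main} applies.

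Suppose now that every $\phi_\sigma$ is constant. Let $y$ be a vertex of a shape $\sigma$ that is either marked and of degree at least two, or unmarked and of degree at least four. A \emph{split} detaches two branches $yz_1,yz_2$ from $y$ and attaches them to a new unmarked neighbor of $y$. Repeated splits lead to a binary shape, in which the marked vertices are leaves and all others have degree three. Any two binary shapes are connected by nearest-neighbor interchanges \cite{Rob}, and two shapes related by one interchange are splits of a common shape. As $\phi$ is not constant, some shape $\sigma$ therefore has a split $\sigma'$ with $\phi_\sigma\neq\phi_{\sigma'}$.

Take $\sigma$ with unit lengths, and delete the two branches $yz_1,yz_2$ of this split. Given distinct nodes $a,u,b$ of $G$, identify $y$ with $u$, and add the edges $z_1a$ and $z_2b$. If $u\in[a,b]$ in $T$, the resulting shape is $\sigma$. Otherwise the median of $a,u,b$ is an unmarked vertex of degree three in the subtree spanned by the marked nodes, and the shape is $\sigma'$. The sum of $\phi$ is thus
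\begin{align*}
\phi_{\sigma'}\tau(G)+(\phi_\sigma-\phi_{\sigma'})N(a,u,b),
\end{align*}
and Theorem~\ref{thm:main} applies again.
\end{IEEEproof}

\subsection{The Reach of the Matrix-tree Theorem}

Let labels $1,\ldots,k$ be placed on the vertices of a graph $G$. Here $G$ may be disconnected, and a vertex may carry several labels. A spanning forest $F$ in which every tree carries a label induces a partition $\pi(F)$ of $\{1,\ldots,k\}$. For a rational-valued function $f$ on partitions, let
\begin{align*}
Z_f(G)=\sum_Ff(\pi(F)),
\end{align*}
summed over these forests. We separate blocks by bars and write $AB$ for $A\cup B$.

\begin{Definition}
The function $f$ satisfies the \emph{four-block condition} if
\begin{align}\label{eq:four}
&f(AB|CD|\rho)+f(AC|BD|\rho)+f(AD|BC|\rho)\nonumber\\
&\quad=f(A|BCD|\rho)+f(B|ACD|\rho)+f(C|ABD|\rho)+f(D|ABC|\rho)
\end{align}
for all disjoint non-empty sets of labels $A,B,C,D$ and every partition $\rho$ of the remaining labels.
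\end{Definition}

\begin{Theorem}\label{thm:forest}
Fix $k$ and $f$.
\begin{enumerate}[(a)]
\item If $f$ satisfies the four-block condition, then $Z_f(G)$ is a linear combination of boundedly many minors of the Laplacian of $G$, and is computable in polynomial time.
\item Otherwise, computing $Z_f$ is \#P-hard.
\end{enumerate}
\end{Theorem}

The relation \eqref{eq:four} is due to Kenyon and Wilson \cite{KW11}, and part (a) is in essence contained in their work. We give a short proof of it in Appendix~\ref{app:minor}. Part (b) is the converse.

\begin{IEEEproof}[Proof of part (b)]
Choose $A,B,C,D,\rho$ for which \eqref{eq:four} fails. Let $G$ be a connected graph with $n$ vertices, $m$ edges and nodes $a,b,c,d$. Put the labels of $A,B,C,D$ on $a,b,c,d$, respectively, and put each block of $\rho$ on a new isolated vertex.

Replace every edge by a path of $\ell$ edges. This multiplies the contribution of the forests with $r$ trees in $G$ by $\ell^{m-n+r}$, where $1\leq r\leq4$. Four values of $\ell$ thus isolate the contribution of $r=2$. This contribution is $Z_g(G)$, where $g$ is a function on the partitions of four labels that violates the only instance of \eqref{eq:four} for four labels.

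The indicator $\chi$ of the partition $12|34$ violates this instance too. Hence $g-\alpha\chi$ satisfies it for some $\alpha\neq0$. By part (a), $Z_g(G)-\alpha Z(ab|cd)$ is computable in polynomial time, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{Example}
Let $f$ be the indicator of a single partition. It violates \eqref{eq:four} exactly when two of its blocks together contain at least four labels. Thus the forests of pattern $12|3|4$ can be counted in polynomial time, while counting those of pattern $123|4$ is \#P-complete.
\end{Example}

\subsection{Graphs of Bounded Genus}

The second layer of the grid in Theorem~\ref{thm:main} is essential.

\begin{Theorem}\label{thm:genus}
For each fixed $g$, the counts $U$, $N$, $D$, $Z$ and the mean Gromov matrix can be computed in polynomial time on connected graphs of orientable genus at most $g$.
\end{Theorem}
\begin{IEEEproof}
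See Appendix~\ref{app:genus}, where we check that the vector bundle method of \cite{Ken,KW15} can be carried out in polynomial time.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Information Acquisition Order}

Suppose that information spreads from $s$ along a uniform spanning tree. By Theorem~\ref{thm:main}, the probability that it reaches $v$ through $u$ is \#P-hard to compute, even in networks of maximum degree three. By Theorem~\ref{thm:stat}, the same is true on general networks for every non-trivial event about the shape of the tree on a fixed number of nodes.

The difficulty does not come from the number of trees. A graph may have exponentially many shortest path trees rooted at $s$, yet their average Gromov matrix is easy to find. In a uniform choice among them, the nodes select their parents independently. For $u\neq v$ with $u$ at least as far from $s$ as $v$, the mean $(u,v)$-th entry is therefore the average of the mean $(u',v)$-th entries over the possible parents $u'$ of $u$. Entries involving $s$ are zero and diagonal entries are distances from $s$, so this recursion determines the matrix.

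\subsection{Network Reliability}

For a connected graph $G$, let $N_{i,j}(G)$ be the number of spanning subgraphs with $i+1$ components and cycle rank $j$. If the edges work independently with probability $p$, then $G$ stays connected with probability
\begin{align*}
\sum_{j=0}^{m-n+1}N_{0,j}(G)\,p^{n-1+j}(1-p)^{m-n+1-j}.
\end{align*}
The $N_{i,j}$ are also the Taylor coefficients of the Tutte polynomial at the point where it counts spanning trees:
\begin{align*}
T_G(1+a,1+b)=\sum_{i,j}N_{i,j}(G)\,a^ib^j .
\end{align*}

\begin{Corollary}\label{cor:rel}
For fixed $i,j\geq0$, the number $N_{i,j}$ is computable in polynomial time if $j=0$, and is \#P-complete if $j\geq1$.
\end{Corollary}
\begin{IEEEproof}
The case $j=0$ is the theorem of Liu and Chow \cite{LC81,Myr}. Let $j\geq1$, and form $G_{q,r}$ by attaching $q$ pendant edges and $r$ triangles at one vertex of $G$. The Tutte polynomial is multiplicative over blocks. Hence $3^{-r}N_{i,j}(G_{q,r})$ is the coefficient of $a^ib^j$ in
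\begin{align*}
T_G(1+a,1+b)\,(1+a)^q\Bigl(1+a+\frac{a^2+b}{3}\Bigr)^r .
\end{align*}
This coefficient is a polynomial in $q,r$ of degree at most $i+j$, and can be interpolated. In the basis of products of binomial coefficients, the coefficient of $\binom qi\binom r{j-1}$ is $3^{1-j}N_{0,1}(G)=3^{1-j}U(G)$.
\end{IEEEproof}

\subsection{Loop-erased Walks and Sandpiles}

\begin{Corollary}
On connected graphs, each of the following is \#P-hard to compute exactly:
\begin{enumerate}[(a)]
\item the expected length of the loop-erased random walk from one given node to another;
\item the expected diameter of a uniform spanning tree;
\item the expected number of grains in the stationary abelian sandpile with a given sink.
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
The path $[s,v]$ in a uniform spanning tree has the law of the loop-erased walk from $s$ to $v$ \cite{Pem}, so the quantity in (a) is $D(G;s,v)/\tau(G)$. For (b), attach a path of $n$ edges at each of $s$ and $v$. Every spanning tree then has diameter $2n+d_T(s,v)$.

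For (c), the stationary law is uniform on the recurrent configurations. The level of a configuration is its number of grains minus $m-\deg(s)$, where $s$ is the sink. By Merino's theorem \cite{Mer}, $T_G(1,y)$ is the generating function of the recurrent configurations by level. The expected number of grains is therefore $m-\deg(s)+U(G)/\tau(G)$.
\end{IEEEproof}

For planar graphs, Kassel and Wilson \cite{KaW} express the quantity in (c) by a simple formula in electrical quantities. Part (c) shows that no efficiently computable formula covers all graphs, unless every \#P problem can be solved in polynomial time.

\section{Conclusion}\label{sec:con}

We have shown that allowing one edge more than a spanning tree turns Kirchhoff's count into a \#P-complete problem. As a consequence, it is \#P-hard to average exactly, over all spanning trees, any non-constant piecewise polynomial statistic of a Gromov matrix of fixed size. This gives a rigorous reason for working with sampled or synthesized trees on general networks. Two questions remain. We do not know whether Theorem~\ref{thm:genus} extends to every proper minor-closed class. We also do not know whether order probabilities, which can be exponentially small, can be approximated efficiently with small relative error.

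\appendices

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

We refer to the three coordinates as column, row and layer. Place vertex $i$ at $(12i,0,0)$, and assign distinct columns among $12i-4$, $12i$, $12i+4$ to its incident edges. Number the edges $1,\ldots,m$.

Let edge $r$ have the columns $x$ and $x'$ at its two ends, and let $y_r>m$. We route it as follows.
\begin{enumerate}[(a)]
\item In layer $0$, go from the first end along row $0$ to column $x$, up to row $y_r$, across to column $x+1$, and down to row $r$.
\item Change to layer $1$, and follow row $r$ to column $x'$.
\item Change to layer $0$, go down to row $0$, and follow it to the second end.
\end{enumerate}
In layer $0$, the columns $x,x+1,x'$ above row $0$ and the two segments of row $0$ are used by this edge alone. So is row $r$ in layer $1$. Hence the routes are internally disjoint paths.

Every route has even length, since its ends lie in the same color class of the grid. The length is $2y_r$ plus a number of size $O(n)$ that does not depend on $y_r$. We can therefore choose the $y_r$ so that all lengths equal a common $L=O(n)$.

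\section{Proof of Theorem~\ref{thm:forest}(a)}\label{app:minor}

Let $I,J$ be sets of labels with $|I|=|J|=r\geq1$. For a partition $\pi$ with blocks $B_1,\ldots,B_r$, put
\begin{align*}
f_{I,J}(\pi)=\det\bigl(\mathbf{1}[i\in B_l]\bigr)_{i\in I,\,l\leq r}\;\det\bigl(\mathbf{1}[j\in B_l]\bigr)_{j\in J,\,l\leq r},
\end{align*}
and put $f_{I,J}(\pi)=0$ if $\pi$ does not have $r$ blocks. This is non-zero exactly when each block contains one element of $I$ and one of $J$. It is then the sign of the induced bijection.

If two labels of $I$, or two labels of $J$, lie on one vertex, then $Z_{f_{I,J}}(G)=0$. Otherwise, the all-minors matrix-tree theorem \cite{Cha} states that $Z_{f_{I,J}}(G)$ is the determinant of the Laplacian with the rows labeled by $I$ and the columns labeled by $J$ deleted, up to an explicit sign determined by their positions. It therefore suffices to show that the $f_{I,J}$ span all solutions of \eqref{eq:four}.

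\emph{Step 1: each $f_{I,J}$ satisfies \eqref{eq:four}.} We may assume that $\rho$ has $r-2$ blocks. Let $X=A\cup B\cup C\cup D$, and consider a partition $S\,|\,(X\setminus S)\,|\,\rho$. Adding the column of $S$ to that of $X\setminus S$ shows that each of the two determinants is an additive function of $S$ that vanishes at $S=X$. Let their values at $A,B,C,D$ be $a,b,c,d$ and $a',b',c',d'$. Both quadruples sum to zero, so
\begin{align*}
(a+b)(a'+b')+(a+c)(a'+c')+(a+d)(a'+d')=aa'+bb'+cc'+dd'.
\end{align*}
This is \eqref{eq:four}.

\emph{Step 2: reduced partitions.} Call the blocks that do not contain $k$ \emph{free}, and let $\mu(\pi)$ be the number of labels in free blocks. Place the labels in order on a circle. Call $\pi$ \emph{reduced} if its free blocks are singletons or pairs, and no two free pairs cross when drawn as chords. We claim that a solution $f$ of \eqref{eq:four} that vanishes on the reduced partitions is zero.

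We use induction on $\mu(\pi)$. If a free block has at least three labels, divide it into non-empty sets $A,B,C$, and let $D$ be the block of $k$. The other six partitions in \eqref{eq:four} have smaller $\mu$, so $f(\pi)=0$. For the remaining partitions with the same $\mu$, we use a second induction on the total length of the chords. If two free pairs cross, apply \eqref{eq:four} to their four labels. The right side vanishes by the case just treated. The other two terms on the left have smaller total length by the triangle inequality, and vanish as well. This proves the claim.

\emph{Step 3: triangularity.} For a reduced $\pi$, let $I$ consist of $k$ and the minima of the free blocks, and let $J$ consist of $k$ and their maxima. Put $f_\pi=f_{I,J}$, so that $f_\pi(\pi)=\pm1$. Let $h_\pi(x)$ be the number of free pairs $\{i,j\}$ with $i\leq x<j$.

Suppose that $f_\pi(\pi')\neq0$ for a reduced $\pi'$. The block of $k$ in $\pi'$ contains no other element of $I\cup J$, so $\mu(\pi')\geq\mu(\pi)$. If equality holds, then $\pi$ and $\pi'$ have the same block of $k$ and the same free singletons. Moreover, each free pair of $\pi'$ joins an element of $I\setminus J$ to an element of $J\setminus I$. Among the labels up to $x$, the first set has $h_\pi(x)$ more elements than the second, so $h_{\pi'}(x)\geq h_\pi(x)$. A non-crossing matching is determined by this function. Hence either $\pi'=\pi$ or $\sum_xh_{\pi'}(x)>\sum_xh_\pi(x)$.

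Order the reduced partitions lexicographically by $(\mu(\pi),\sum_xh_\pi(x))$. The matrix $(f_\pi(\pi'))$ is then triangular with non-zero diagonal. Given a solution $f$ of \eqref{eq:four}, some linear combination of the $f_\pi$ therefore agrees with $f$ on the reduced partitions. By Steps 1 and 2, it equals $f$.

\section{Proof of Theorem~\ref{thm:genus}}\label{app:genus}

We use two known results.
\begin{enumerate}[(i)]
\item\label{it:ken} Assign matrices in $SL_2(\mathbb{C})$ to the oriented edges of a graph, with inverse matrices on opposite orientations. Let $\Delta$ be the block matrix with diagonal blocks $\deg(v)I_2$, with $(u,v)$ block equal to minus the matrix of $uv$ when $uv$ is an edge, and with zero blocks elsewhere. Then $\det\Delta=W^2$, where
\begin{align*}
W=\sum_S\prod_{\gamma}(2-\tr\gamma).
\end{align*}
Here $S$ runs over the spanning subgraphs with exactly one cycle in each component, $\gamma$ runs over the cycles of $S$, and $\tr\gamma$ is the trace of the product of the matrices along $\gamma$ \cite{Ken}.
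\item\label{it:ind} A \emph{multicurve} on an orientable surface $\Sigma$ of finite type is a finite union of disjoint non-contractible simple closed curves. The products $\prod_{\gamma\in\Gamma}\tr\gamma$, over the isotopy classes $\Gamma$ of multicurves, are linearly independent functions on the representations of $\pi_1(\Sigma)$ in $SU(2)$, and hence on those in $SL_2(\mathbb{C})$ \cite{CM}.
\end{enumerate}
The functions $W_\Gamma=\prod_{\gamma\in\Gamma}(2-\tr\gamma)$ are related to those in \ref{it:ind} by a triangular change of basis, so they are also independent.

By Proposition~\ref{prop:id}, it suffices to compute $Z(ab|cd)$. Attaching four leaves and moving $a,b,c,d$ to them changes neither this count nor the genus, so we may assume that they are distinct leaves. Compute an embedding of $G$ in an orientable surface of genus at most $g$ \cite{Moh}. Add the oriented edges $bc$ and $da$, each along a new handle, and call the resulting graph $G'$. Then $Z(ab|cd)$ is the number of spanning unicycles of $G'$ whose cycle, in one of its orientations, traverses both new edges forwards.

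Remove a point outside $G'$ from the surface, and call the result $\Sigma$. A tree--cotree decomposition \cite{Epp}, applied after adding auxiliary edges to make all faces discs, gives arcs from the puncture to itself that cut $\Sigma$ into a polygon. Adding diagonals close to the boundary of this polygon gives an ideal triangulation. It has $r\leq6g+9$ arcs, which cross $G'$ transversally at most $K=n^{O(1)}$ times.

Give each arc a crossing direction and a matrix
\begin{align*}
\begin{bmatrix}1&x\\0&1\end{bmatrix}
\begin{bmatrix}1&0\\y&1\end{bmatrix}
\begin{bmatrix}1&z\\0&1\end{bmatrix}
\end{align*}
in three variables of its own. Such matrices are dense in $SL_2(\mathbb{C})$. Give an oriented edge of $G'$ the product of the matrices of the arcs that it crosses, using inverses for backward crossings. As $\Sigma$ deformation retracts onto the dual graph of the triangulation, we obtain a dense set of representations of $\pi_1(\Sigma)$. A contractible cycle has trace $2$. Hence \ref{it:ken} gives
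\begin{align}\label{eq:W}
W=\sum_\Gamma c_\Gamma W_\Gamma,
\end{align}
where $c_\Gamma$ is the number of subgraphs $S$ of $G'$ whose cycles form a multicurve of class $\Gamma$.

Each class has a unique normal form with respect to the triangulation. This form is determined by its $r$ intersection numbers with the arcs, which are minimal within the class. Thus at most $(K+1)^r$ classes can occur in \eqref{eq:W}. We can list these candidates by testing the parity and triangle conditions in each triangle, and compute each $W_\Gamma$ by following its components across the arcs.

All polynomials involved have $3r=O(1)$ variables, polynomial degree, and integer coefficients of polynomial bit length. We compute $\det\Delta$ by interpolation, extract its square root $\pm W$, and solve the linear system \eqref{eq:W}. The solution is unique by \ref{it:ind}, and the sign is fixed by $c_\Gamma\geq0$.

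Finally, the signed number of times that a cycle of $G'$ traverses a new edge is its intersection number with the meridian of that handle. It depends only on the homology class in $\Sigma$, and is therefore a linear function of the signed numbers of crossings with the arcs. The two linear functions can be found from a cycle basis of $G'$. Summing $c_\Gamma$ over the one-component classes for which both functions equal $1$, in one of the two orientations, gives $Z(ab|cd)$.

\end{document}
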